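# Tight and Computationally Sound Fairness Scores in Almost Linear Time from Lattice Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-knowledge proofs let the owner of a secret machine learning model show that it is fair. To avoid proving one inference per record, FairZK proves a *fairness score*: a fixed function of the weights and of information published once about the data. Its reported scores all exceed the trivial bound of 1, and tight scores were left open.

Assuming LWE and Ring-LWE, and given an honestly generated public key, we construct a deterministic score for arbitrary models. No efficient party can find a model and a dataset on which it differs from the true statistical parity by more than $\varepsilon$. It runs in time $T\varepsilon^{-2}\mathrm{poly}(\lambda)$, where $T$ is the cost of one inference and $\lambda$ is the security parameter, and it uses no random oracle. The published information is an encoding of the reference dataset, so the data is not kept secret. Under LWE alone, the same method derandomizes any polynomial-time bounded-error decision algorithm from time $t$ to time $t^{1+\gamma}$, for any $\gamma>0$, with a public key and with errors that are infeasible to find.

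We also prove two lower bounds for one-hidden-layer networks with $P$ parameters. Under NSETH, a score with deterministic polynomial-time preprocessing that is accurate on *every* model needs time $P^{2-o(1)}$. Unconditionally, a score based on $o(P)$ published bits can be fooled efficiently.

## 1. Introduction

Machine learning (ML) models take part in decisions about credit, employment and bail. The people affected want evidence that these models treat groups alike, while the owners want to keep the weights secret. A zero-knowledge proof (ZKP) can serve both sides. For a sensitive attribute $s$ and a prediction $\hat y$, the owner proves an upper bound on the statistical parity

$$\Delta=\big|\Pr(\hat y=1\mid s=0)-\Pr(\hat y=1\mid s=1)\big|.$$

The direct proof runs the model on every record of a public test set. This set cannot be small, because a model with $P$ parameters can memorize about $P$ records and behave well only on them. With a test set of that size, the cost is quadratic in the size of the model.

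Zhang, Dong, Kose, Shen and Zhang [1] proposed FairZK to escape this cost. Aggregated information about the data is published once, and the owner proves the value of a score computed from this information and the weights. The proof costs about as much as one inference, and nobody has to supply fresh challenges. However, the scores reported in [1] range from 1.17 to over 2000, while $\Delta\le1$ always holds. The authors ask for better scores and name tight bounds as an open problem.

**Our Solution.** A score is used inside a proof that is only sound against efficient provers. It may therefore be wrong on some models, as long as nobody can find them. We show that this relaxation separates quadratic time from almost linear time.

The obvious way to use it is to hash the weights and test the model on the records that the hash selects. With a Merkle tree this fails for every concrete hash function, because a network can compute its own test set.

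We instead build the test indices one bit at a time. In each round, the new bits of all indices form a codeword of an error-correcting code. Few codewords bias the sample, and any one of them can be guessed by running the model on a few *secret* random records. The score runs this guessing procedure under encryption, and hashes the resulting ciphertext to choose its codeword. Nothing is ever decrypted. An owner who steers the score to a harmful codeword yields a ciphertext whose hash equals its own plaintext, which is infeasible under LWE.

**Our Contributions.**

- **A tight score in almost linear time.** Under LWE and Ring-LWE, with an honestly generated key, we obtain a deterministic score that is $\varepsilon$-accurate against efficient adversaries. Its cost matches random sampling up to a factor $\mathrm{poly}(\lambda)$ (Theorem 1). It needs no bound on depth or weight norms. A zkSNARK with a quasi-linear prover can prove its value at the same asymptotic cost (Theorem 2).
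- **Derandomization from LWE.** The method applies to every polynomial-time bounded-error decision algorithm. Given a public key, time $t$ becomes deterministic time $t^{1+\gamma}$, and adversaries who see the key cannot find an error (Theorem 3).
- **Lower bounds.** Under NSETH, accuracy on all one-hidden-layer networks needs nearly quadratic time. Keyed schemes are covered under non-uniform NSETH (Theorem 4). Without any assumption, accuracy against efficient owners needs $\Omega(P)$ published bits (Theorem 5). In particular, the means and ranges used in [1] cannot support a tight score.

Our results are asymptotic, and we report no implementation. The reference data must be available to the model owner. If trusted fresh randomness is available after the owner commits, ordinary sampling is much cheaper. Our setting is that of [1], where the score is a fixed function of the weights.

### 1.1 Related Work

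**Proofs of ML fairness.** OATH [2] and the proofs of proximity of Couteau et al. [3] check a random subset of the inferences, using challenges drawn after the prover is bound. Zhong et al. [4] prove local robustness and fairness guarantees in zero knowledge. Luck et al. [5] attack certificates that are tied to a fixed audit dataset.

**Correlation intractability.** Canetti et al. [6] and Peikert and Shiehian [7] built hash functions that avoid any fixed function of bounded complexity. Hashing a homomorphically evaluated ciphertext, and avoiding its decryption, is their technique. Holmgren, Lombardi and Rothblum [8] combined such hashes with list-recoverable codes. Their work is the closest to ours, and Section 3.5 gives a comparison. Our attack on plain hashing follows the diagonalization attacks of [9, 10].

**Derandomization.** Generators that take the tested circuit as input are due to Goldreich [11]. Building on Williams [12], Chen and Tell [13] showed that worst-case derandomization loses a factor of the input length under a variant of NSETH. Theorem 4 brings this barrier down to one hidden layer and a preprocessed dataset. Chen and Tell [14] avoid the loss when errors only need to be hard to find. Their result uses no key, but assumes functions that are hard to compute in batches. Theorem 3 uses a key and assumes only LWE. Combining a next-bit predictor with list decoding is a classical idea [15, 16].

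## 2. Preliminaries

An efficient adversary is a circuit family of size polynomial in $\lambda$, and all cryptographic assumptions are made against such adversaries. Instance sizes and $1/\varepsilon$ are bounded by arbitrary polynomials in $\lambda$. In running times, $\mathrm{poly}(\lambda)$ denotes a *fixed* polynomial that does not depend on those bounds. Algorithms have random access to their inputs.

### 2.1 Machine Learning and Fairness

A dataset $D$ has $N$ records of $F$ bits each, split into nonempty groups $\mathcal S_0,\mathcal S_1$. A model is a Boolean circuit $f$ of size $T\ge F$ with a fixed-point output in $[0,1]$. A fully connected ReLU or sigmoid network with $P$ parameters and logarithmic precision has $T=\tilde O(P)$. We write

$$\Delta(f,D)=\big|\operatorname{mean}_{x\in\mathcal S_0}f(x)-\operatorname{mean}_{x\in\mathcal S_1}f(x)\big|.$$

This covers both hard decisions and sigmoid outputs.

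A one-hidden-layer classifier thresholds a linear combination of ReLU units. Every integer function $\phi$ on $\{0,\dots,R\}$ can be written as

$$\phi(t)=\phi(0)+\sum_{i=0}^{R-1}c_i\,\mathrm{ReLU}(t-i),\tag{1}$$

where $c_0=\phi(1)-\phi(0)$ and the other $c_i$ are the second differences of $\phi$.

### 2.2 Cryptographic Building Blocks

**Correlation-intractable hashing [7].** Under LWE there is an output length $\ell=\mathrm{poly}(\lambda)$ with the following property. For every polynomial input length and every polynomial size bound, there is an efficient keyed hash $H_k$ with $\ell$ output bits. For every circuit $d$ within the size bound, fixed independently of $k$, an efficient adversary given $k$ finds $c$ with $H_k(c)=d(c)$ only with negligible probability.

**Homomorphic encryption [17, 18].** Under LWE there is a semantically secure public-key bit encryption scheme that is bootstrappable. That is, a deterministic $\mathrm{poly}(\lambda)$-time procedure takes a binary gate, two ciphertexts under $sk$, and an encryption of $sk$ under $pk'$. It returns an encryption under $pk'$ of the value of the gate. Ciphertexts have a fixed length, and with truncated noise the procedure is always correct.

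We need to evaluate circuits of size $S$ and any depth in time $S\,\mathrm{poly}(\lambda)$. Take independent key pairs numbered $0,\dots,S$, and publish $sk_i$ encrypted under $pk_{i+2^t}$ whenever $i+2^t\le S$. A ciphertext can then be moved to any later key in $O(\log S)$ steps. Inputs are encrypted under key $0$, the $i$-th gate is evaluated into key $i$, and outputs are moved to key $S$.

Semantic security is preserved: replace the published ciphertexts by encryptions of zero, starting with those under key $S$ and working down. We call this scheme $(\mathsf{Enc},\mathsf{Eval},\mathsf{Dec})$. Its decryption circuit has size $\mathrm{poly}(\lambda)$.

**Doubly efficient private information retrieval (PIR) [19].** Under Ring-LWE, for every constant $\gamma>0$ there are algorithms with the following properties.

- $\mathsf{Prep}$ deterministically encodes an array $X$ of $M$ bits in time $M^{1+\gamma}\mathrm{poly}(\lambda)$.
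- $\mathsf{Query}(M,u)$ outputs a query $Q$ and a secret $\sigma$, independently of $X$. Queries for any two indices are computationally indistinguishable.
- The deterministic answer $a=\mathsf{Resp}(\mathsf{Prep}(X),Q)$ always satisfies $\mathsf{Rec}(\sigma,a)=X_u$.

The algorithms $\mathsf{Query}$, $\mathsf{Resp}$ and $\mathsf{Rec}$ run in time $\mathrm{poly}(\lambda,\log M)$. For longer entries, we apply the same query to each bit position.

### 2.3 Codes and Small-Bias Sets

For all $\ell$ and $\beta>0$ there is a code $\mathsf C:\{0,1\}^\ell\to\{0,1\}^n$ with a deterministic list decoder [16, 20]. Given a word, it lists all messages whose codewords agree with that word on at least a $(1+\beta)/2$ fraction of positions. The length $n$, the list size $L$, and the encoding and decoding times are $\mathrm{poly}(\ell/\beta)$. We pad every list to length exactly $L$.

For all $m$ and $\alpha>0$ there is an explicit multiset $A\subseteq\{0,1\}^m$ of size $O(m^2/\alpha^2)$ such that $|\mathbb E_{a\in A}(-1)^{\langle v,a\rangle}|\le\alpha$ for every $v\neq0$ [21].

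## 3. A New Score for ML Fairness

### 3.1 Setting and Threat Model

**Definition 1.** A *scoring scheme* has three algorithms. $\mathsf{Setup}$ takes the size parameters and outputs a public key $K$. $\mathsf{Agg}$ maps a dataset $D$ to published information $I$. The deterministic algorithm $\mathsf{Score}(K,I,f)$ outputs a number in $[0,1]$. The scheme is *computationally $\varepsilon$-accurate* if every efficient adversary given $K$ has negligible probability of outputting $(D,f)$ with

$$|\mathsf{Score}(K,\mathsf{Agg}(D),f)-\Delta(f,D)|>\varepsilon.$$

The key is generated honestly once, and its coins are discarded. The adversary may evaluate the score as often as it likes, train against it, and choose the dataset as well. For every model that it can produce, $\mathsf{Score}+\varepsilon$ is an upper bound on $\Delta$ that is off by at most $2\varepsilon$.

### 3.2 Warm-up Example: Hashing the Weights

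List the parameters of a ReLU network layer by layer, with each bias vector contiguous, and commit to them with a Merkle tree. Derive the test indices from the root. If the hash is a random oracle that the model cannot query, this is a valid audit. A concrete hash, however, can be built into the model.

**Proposition 1.** *Suppose the tree's hash functions and the map from the root to the test indices have circuits of size at most $S$. Suppose each record contains its index and $s$ as binary features. One can efficiently construct a ReLU network with $\mathrm{poly}(S,F)$ parameters that outputs $0$ on all its test records and has $\Delta\ge1-S/|\mathcal S_1|$.*

*Proof.* Let $d$ be a bound on the depth of the tree, and let $R$ be the least power of two that is at least $d(S+2)$. The first layer copies the input and has $2R$ further neurons with zero weights. Among their $2R$ consecutive biases, some $R$ are the leaves of a complete subtree. Call these the *register*. When the register holds bits, its neurons output those bits.

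The remaining layers simulate a Boolean circuit, using $\mathrm{ReLU}(a+b-1)$ for AND and affine maps for negation. The circuit computes the root of the register's subtree. It then reads the register as a list of at most $d$ sibling hashes with directions, hashes up to the main root, and derives the test indices. It outputs $0$ on those records and $s$ on all others.

The network has $\mathrm{poly}(S,F,d)$ parameters, so some $d=O(\log(SF))$ is a valid depth bound. The true sibling hashes depend only on parameters outside the register. Compute them and write them into the register. The network now computes its own root. ∎

### 3.3 Estimating the Mean of a Boolean Test

We first solve a simpler problem. Let $X=(X_u)_{u\in\{0,1\}^m}$ be an array, with $1\le m\le\lambda$. Let $g$ be a circuit of size at most $S$ that maps an entry to a bit. We want to estimate the mean of $g(X_u)$ within $1/4$.

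For a prefix $p$, let $X[p]$ be the subarray of entries whose index starts with $p$, and let $\mu(p)$ be the mean of $g$ on it. Set $\beta=1/(4m)$, and take the code $\mathsf C$ for the parameters $\ell,\beta$.

We maintain $n$ prefixes $p_1,\dots,p_n$, which start empty. Round $j$ chooses a seed $h_j\in\{0,1\}^\ell$ and appends the bit $\mathsf C(h_j)_y$ to $p_y$. Let $\Phi_j$ be the average of $\mu(p_y)$ after round $j$. Then $\Phi_0$ is the true mean, and $\Phi_m$ is the mean on the $n$ selected entries. Given the current prefixes, call a seed *harmful* in round $j$ if choosing it gives $|\Phi_j-\Phi_{j-1}|>\beta$.

The following procedure guesses a harmful seed. Its randomness is $\rho=(u_1,\dots,u_n,b,i)$, consisting of uniform suffixes $u_y\in\{0,1\}^{m-j+1}$, a uniform bit $b$, and a uniform $i\in\{1,\dots,L\}$. Let $e_y$ be the first bit of $u_y$, and form the word

$$w_y=e_y\oplus g(X_{p_yu_y})\oplus b,\qquad y=1,\dots,n.\tag{2}$$

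$\mathsf{Guess}(\rho)$ list-decodes $w$ and returns the $i$-th message.

**Lemma 1.** *Fix $X$, $g$ and the prefixes before round $j$. If $h$ is harmful, then $\Pr_\rho[\mathsf{Guess}(\rho)=h]\ge\beta/(2L)$.*

*Proof.* Conditioning on $e_y$ gives

$$\mathbb E(-1)^{e_y+g(X_{p_yu_y})}=\tfrac12\big(1-2\mu(p_y0)\big)-\tfrac12\big(1-2\mu(p_y1)\big)=\mu(p_y1)-\mu(p_y0).$$

For a bit $c$, we also have $\mu(p_yc)-\mu(p_y)=\tfrac12(-1)^c\big(\mu(p_y0)-\mu(p_y1)\big)$. Therefore

$$Z=\frac1n\sum_{y}(-1)^{\mathsf C(h)_y+e_y+g(X_{p_yu_y})}$$

has mean $-2(\Phi_j-\Phi_{j-1})$.

For one value of $b$, the mean of $(-1)^bZ$ thus exceeds $2\beta$. Since $|Z|\le1$, we have $(-1)^bZ\ge\beta$ with probability at least $\beta$. In that event, $w$ agrees with $\mathsf C(h)$ on at least a $(1+\beta)/2$ fraction of positions, so $h$ is in the list. The choices of $b$ and $i$ cost a further factor of $1/(2L)$. ∎

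We cannot publish $\rho$, because the adversary would then choose $g$ to mislead this procedure. The estimator therefore runs it on encrypted randomness.

> **Protocol 1. The estimator $\mathsf{Est}$.**
>
> **Key.** The key contains:
> - a hash key $k$ and a homomorphic public key;
> - for each $j\le m$ and $y\le n$, a PIR query $Q_{j,y}$ for index $0$ in an array of length $2^{m-j+1}$;
> - an encryption $ct$ of an all-zero string as long as the input of the circuit $B$ below, padded to one length for all rounds.
>
> **Published information.** $\mathsf{Prep}(X[p])$ for every prefix $p$ of length less than $m$, and $X$ itself.
>
> **Evaluation.** For $j=1,\dots,m$:
> 1. Compute $a_y=\mathsf{Resp}(\mathsf{Prep}(X[p_y]),Q_{j,y})$ for every $y$.
> 2. Build a circuit $B$ with $g,a_1,\dots,a_n$ hardwired. On input $(\sigma_1,\dots,\sigma_n,e_1,\dots,e_n,b,i)$, it sets $w_y=e_y\oplus g(\mathsf{Rec}(\sigma_y,a_y))\oplus b$, list-decodes $w$, and outputs the $i$-th message.
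> 3. Compute $c_j=\mathsf{Eval}(B,ct)$ and $h_j=H_k(c_j)$.
> 4. Append $\mathsf C(h_j)_y$ to each $p_y$.
>
> Output $\frac1n\sum_y g(X_{p_y})$.

The hash is chosen to be correlation intractable for circuits that decrypt $\ell$ ciphertexts. Its cost is therefore $\mathrm{poly}(\lambda)$, whatever the size of $g$.

**Lemma 2.** *Assume LWE and Ring-LWE. An efficient adversary given the key has negligible probability of outputting $(X,g)$ on which $\mathsf{Est}$ errs by more than $1/4$.*

*Proof.* Suppose it succeeds with probability $\pi$. Success means $|\Phi_m-\Phi_0|>m\beta$, so some round used a harmful seed. Fix a round $j$ in which this happens with probability at least $\pi/m$.

In each game below, we sample $\rho$ for round $j$, give a key to the adversary, and run Protocol 1 on its output. Let $\mathsf{Hit}$ be the event $h_j=\mathsf{Guess}(\rho)$, where $\mathsf{Guess}$ is computed in the clear by (2). This event can be decided efficiently from the key, $\rho$, $X$ and $g$. Deciding it needs no decryption key and no PIR secret.

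*Game 0.* The key is honest. Then $X$, $g$, the prefixes and $h_j$ are all independent of $\rho$. By Lemma 1,

$$\Pr[\mathsf{Hit}]\ge\frac{\pi\beta}{2mL}.$$

*Game 1.* For each $y$, we generate $(Q_{j,y},\sigma_y)$ as a query for $u_y$. The secrets $\sigma_y$ are not used anywhere. By query privacy and a hybrid over $y$, the probability of $\mathsf{Hit}$ changes negligibly.

*Game 2.* We also let $ct$ encrypt $(\sigma_1,\dots,\sigma_n,e_1,\dots,e_n,b,i)$. The decryption key is not used anywhere. By semantic security, the probability of $\mathsf{Hit}$ again changes negligibly.

In Game 2, correctness of PIR gives $\mathsf{Rec}(\sigma_y,a_y)=X_{p_yu_y}$ in round $j$. Correctness of $\mathsf{Eval}$ then gives $\mathsf{Dec}_{sk}(c_j)=\mathsf{Guess}(\rho)$. Both hold for all arrays and circuits, including those chosen after seeing the key. Hence $\mathsf{Hit}$ implies

$$H_k(c_j)=\mathsf{Dec}_{sk}(c_j).$$

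The circuit $\mathsf{Dec}_{sk}$ is independent of $k$, and $c_j$ is found efficiently. By correlation intractability, $\mathsf{Hit}$ has negligible probability in Game 2. Since $mL/\beta$ is polynomial, $\pi$ is negligible. ∎

**Complexity.** We have $m,n,L\le\mathrm{poly}(\lambda)$, and an entry has at most $S$ bits. The circuit $B$ contains $n$ copies of $g$ and of $\mathsf{Rec}$, together with the list decoder. Its size, the size of the key, and the running time of $\mathsf{Est}$ are all $S\,\mathrm{poly}(\lambda)$.

### 3.4 Fairness of Arbitrary Models

We now reduce accuracy $\varepsilon$ to constant accuracy. Let $m=\lceil\log_2N\rceil$ and $\alpha=\varepsilon/12$, and take the small-bias set $A$ from Section 2.3.

**Aggregation.** For each group $s$, form an array $Y$ of length $2^m$. Repeat each record of the group $\lfloor2^m/|\mathcal S_s|\rfloor$ times, and fill the rest with marked dummy records, on which we define $f=0$. If $\mu_s$ is the mean of $f$ on $Y$, then the group mean is $\kappa_s\mu_s$ for a known factor $\kappa_s\in[1,2]$.

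Let $X_u$ be the *batch* $(Y_{u\oplus a})_{a\in A}$. The algorithm $\mathsf{Agg}$ publishes $\kappa_s$ and the information of Protocol 1 for this array $X$.

**Scoring.** Let $g_\theta$ test whether the mean of $f$ on a batch is at least $\theta$. This circuit has size $S=T\varepsilon^{-2}\mathrm{poly}(\lambda)$, and $\mathsf{Setup}$ generates the key of Protocol 1 for this size.

For each group, start from $[\mathrm{lo},\mathrm{hi}]=[0,1]$ and repeat the following step $\lceil\log_2(1/\alpha)\rceil$ times. Let $\theta$ be the midpoint. Set $\mathrm{lo}=\theta$ if $\mathsf{Est}(X,g_\theta)\ge1/2$, and set $\mathrm{hi}=\theta$ otherwise. Let $\hat\mu_s$ be the final value of $\mathrm{lo}$. Our fairness score is

$$\mathsf{Score}=\min\{1,\ |\kappa_0\hat\mu_0-\kappa_1\hat\mu_1|\}.$$

**Lemma 3.** *If every call to $\mathsf{Est}$ errs by at most $1/4$, then $|\mathsf{Score}-\Delta(f,D)|\le\varepsilon$.*

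*Proof.* Averaging $u\mapsto f(Y_u)$ over shifts by $A$ preserves its mean. It multiplies every other Fourier coefficient by a number of magnitude at most $\alpha$. By Parseval's identity, the batch mean has variance at most $\alpha^2/4$. By Chebyshev's inequality, at most $1/16$ of the batches have a mean at distance $2\alpha$ or more from $\mu_s$.

If the estimate is at least $1/2$, then at least a quarter of the batches have mean at least $\theta$, so $\theta<\mu_s+2\alpha$. Otherwise, at least a quarter have mean below $\theta$, so $\theta>\mu_s-2\alpha$.

The search therefore maintains $\mathrm{lo}\le\mu_s+2\alpha$ and $\mathrm{hi}\ge\mu_s-2\alpha$. It ends with $\mathrm{hi}-\mathrm{lo}\le\alpha$, so $|\hat\mu_s-\mu_s|\le3\alpha$. The error of the score is at most $3\alpha(\kappa_0+\kappa_1)\le\varepsilon$. ∎

Combining Lemmas 2 and 3 gives the main result.

**Theorem 1.** *Assume LWE and Ring-LWE, and fix $\gamma>0$. For models of circuit size $T$ and datasets of $N$ records of $F$ bits, the scheme above is computationally $\varepsilon$-accurate. $\mathsf{Setup}$ and $\mathsf{Score}$ run in time $T\varepsilon^{-2}\mathrm{poly}(\lambda)$. $\mathsf{Agg}$ is deterministic, depends on neither the key nor the model, and runs in time $N^{1+\gamma}F\varepsilon^{-2}\mathrm{poly}(\lambda)$.*

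*Proof.* Given an adversary against the score, run it, evaluate the score on its output, and return the pair $(X,g_\theta)$ from a uniformly chosen call to $\mathsf{Est}$. By Lemma 3, this succeeds against $\mathsf{Est}$ with a loss of only $O(\log(1/\alpha))$ in probability. Lemma 2 then gives accuracy.

The times of $\mathsf{Setup}$ and $\mathsf{Score}$ follow from Section 3.3. For $\mathsf{Agg}$, the subarrays at each of the $m$ levels have total length $2^m<2N$, and each entry has $|A|(F+1)$ bits. ∎

**Complexity.** When $N$ and $1/\varepsilon$ are polynomial in $T$, we may take $\lambda$ to be a small enough power of $T$. The score then runs in time $T^{1+\gamma}\varepsilon^{-2}$.

**Fairness on the population.** Fix an architecture with $P$ weights of $q$ bits each. Suppose each group consists of at least $C(qP+\lambda)/\varepsilon^2$ independent samples from its population, for a suitable constant $C$. By Hoeffding's inequality and a union bound, except with probability $2^{-\lambda}$, every model's disparity on $D$ is within $\varepsilon$ of its population disparity. The score is then $2\varepsilon$-accurate for the population, even if the owner trains on $D$.

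### 3.5 Improvements over [8]

The hash of [8] can also select a sample that an efficient adversary cannot bias. To find the bad hash values, it tests every symbol of an alphabet, after subsampling that alphabet to a size exceeding the input length. Here the input is the model and the symbols are records. The hash would therefore perform at least $P$ inferences, which is no better than a fixed test set.

We make two changes. First, we split the choice of the sample into rounds over a binary alphabet, so that Lemma 1 finds a harmful seed with only $\mathrm{poly}(\lambda)$ inferences. Second, each hidden index consists of a public prefix and a suffix fixed in advance. The PIR queries can therefore be placed in the key, and the score never scans the dataset.

## 4. Applications

### 4.1 zkSNARKs for ML Fairness

Let $\mathsf{dig}$ be a collision-resistant Merkle digest of $(K,I)$, which anyone can recompute. For a public architecture and threshold $\tau$, consider the relation

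$$\mathcal R_{\mathsf{fair}}=\{((\mathsf{dig},\mathsf{com},\tau);(\mathbf W,r)):\ \mathsf{com}=\mathsf{Commit}(\mathbf W,r)\ \wedge\ \mathsf{Score}(K,I,f_{\mathbf W})\le\tau\}.$$

The witness also contains the memory cells that the computation reads, with their authentication paths. The commitment is binding and hiding, and is computable in time $T\,\mathrm{poly}(\lambda)$.

**Theorem 2.** *Assume LWE and Ring-LWE. Assume also a zkSNARK for circuits that has a quasi-linear prover and is adaptively knowledge sound with auxiliary input $(K,I)$. Then $\mathcal R_{\mathsf{fair}}$ has a zkSNARK with prover time $T\varepsilon^{-2}\mathrm{poly}(\lambda)$. Except with negligible probability, an efficiently generated model with $\Delta\le\tau-\varepsilon$ is accepted, and the model extracted from an accepted proof has $\Delta\le\tau+\varepsilon$.*

*Proof.* Checking each memory access with a Merkle path gives a circuit of the stated size. From a successful prover, the extractor efficiently obtains $\mathbf W$ and an execution trace. Unless it has found a hash collision, this trace is the true execution of $\mathsf{Score}$. Both claims now follow from Theorem 1. ∎

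**Leakage of the protocol.** The test indices depend on the weights, so they remain in the witness. The verifier learns only the architecture and the fact that the score is at most $\tau$.

### 4.2 General Randomized Algorithms

**Theorem 3.** *Assume LWE. Let a multitape Turing machine decide a promise problem with bounded error in polynomial time $t$, where $t$ is at least the input length. For every $\gamma>0$, there are a key generator and a deterministic algorithm, both running in time $t^{1+\gamma}$, with the following guarantee. An efficient adversary given the key finds a promised input on which the algorithm errs only with negligible probability.*

*Proof.* Reduce the machine's error to $1/8$. LWE gives a pseudorandom generator that stretches $\lambda$ bits to $O(t)$ bits and has circuits of size $t\,\mathrm{poly}(\lambda)$. For an input $x$, let $g_x(u)$ run the machine on $x$ with coins generated from $u$. This circuit has size $t\,\mathrm{poly}(\lambda)$ [22]. By security against circuits, its mean is within $1/8+o(1)$ of the correct answer for every promised $x$.

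Apply Protocol 1 with $m=\lambda$ to the implicit array $X_u=u$. No PIR is needed. Take the query to be empty, the answer to be $p_y$, the secret to be $u_y$, and $\mathsf{Rec}$ to be concatenation. The proof of Lemma 2 still applies, because $\mathsf{Hit}$ remains efficiently decidable.

Accept when the estimate is at least $1/2$, and take $\lambda$ to be a small enough power of $t$. ∎

## 5. Lower Bounds

Our score is only computationally accurate, and it uses much more published information than FairZK. We show that both differences are needed.

### 5.1 Accuracy on Every Model

NSETH [23] states that for every $\delta>0$ there is a $k$ such that unsatisfiability of $k$-CNFs on $n$ variables is not in nondeterministic time $O(2^{(1-\delta)n})$. Non-uniform NSETH states the same for nondeterministic circuit size.

We allow the score to use an untrusted witness, like the eigenvectors in [1]. A *certifier* is a nondeterministic algorithm that reads the model and $I$. It must accept some witness when $\Delta=0$, and no witness when $\Delta\ge0.49$. Any upper bound on $\Delta$ that stays below $0.49$ on perfectly fair models gives a certifier.

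**Theorem 4.** *Assume NSETH, and let $\gamma\in(0,1)$. One-hidden-layer classifiers with $P$ parameters have no certifier that runs in time $O(P^{2-\gamma})$ after deterministic polynomial-time aggregation. This holds even with $N\le P$, with $P^{o(1)}$ features, and with $O(\log P)$-bit numbers. Under non-uniform NSETH, it holds even if $I$ is an arbitrary polynomial-length string depending on the dataset and the architecture, which may include a key.*

The exponent is optimal, since evaluating the model on all records takes time $\tilde O(P^2)$.

*Proof.* We adapt the Merlin–Arthur protocol of [12]. Fix $k$, and put $b=\lceil4/\gamma\rceil$. First consider a $k$-CNF $\varphi$ on $2r$ variables, where $b$ divides $r$. Let $h=2^{r/b}$, and identify the assignments to the first $r$ variables with $U=\{0,\dots,h-1\}^b$.

Let $\mathcal C$ be the set of all clauses of width at most $k$ on these $r$ variables, including the empty clause. Put $M=|\mathcal C|=\mathrm{poly}(r)$. Choose $b$ distinct primes between $100bMh$ and $2^b\cdot100bMh$. We carry out the following construction for each such prime $q$.

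*The dataset.* For $C\in\mathcal C$, let $\psi_C$ be the polynomial over $\mathbb F_q$ in $b$ variables, of individual degree less than $h$, that agrees on $U$ with the indicator that $C$ is satisfied. Fix a generator $\omega$ of $\mathbb F_q^*$. Let $\Lambda_C(t)\in\{0,\dots,q-2\}$ be the discrete logarithm of $\psi_C(t)$ when this value is nonzero, and let $\Lambda_C(t)=Mq$ otherwise.

Group 0 has one record for each $t\in\mathbb F_q^b$. It contains the numbers $\Lambda_C(t)$ and a distinct index in $\{0,\dots,q^b-1\}$. Group 1 has $q^b$ copies of a dummy record, with index $q^b$ and all other features zero. The dataset does not depend on $\varphi$.

*The polynomial.* For an assignment $v$ to the last $r$ variables, let $\mathcal C_v\subseteq\mathcal C$ be the set of clauses that remain after substituting $v$ into $\varphi$. Define

$$Q(t)=\sum_v\ \prod_{C\in\mathcal C_v}\psi_C(t).$$

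Its individual degrees are less than $Mh$. For $t\in U$, it counts the satisfying extensions of $t$ modulo $q$.

Let $E(z)$ be the integer $\omega^z\bmod q$ for $z<Mq$, and let $E(z)=0$ for $z\ge Mq$. Then the integer

$$\Sigma(t)=\sum_vE\Big(\sum_{C\in\mathcal C_v}\Lambda_C(t)\Big)$$

is congruent to $Q(t)$ modulo $q$. The argument of each $E$ is a linear function of the features, with values in $\{0,\dots,M^2q\}$. By (1), $\Sigma$ is computed by $2^rM^2q$ ReLU units.

*The refutation.* Guess a polynomial $Q'$ of individual degree less than $Mh$, and integers $y(t)\in[0,q2^r]$. Check that $Q'$ vanishes on $U$, and that $y(t)\equiv Q'(t)\pmod q$ for every $t$. Evaluating one variable at a time takes $O(bq^{b+1})$ field operations. On the dummy record, set $y=\Sigma=2^r$.

By (1), $y$ is computed from the index by $q^b$ further units. Thus

$$f^\pm=\mathbf 1[\pm(\Sigma-y)>1/2]$$

are one-hidden-layer classifiers with $P=2^{r(1+1/b)}\mathrm{poly}(r)$ parameters of $O(r)$ bits. Their architecture does not depend on $\varphi$, and they output $0$ on group 1. Declare $\varphi$ unsatisfiable if the certifier accepts both classifiers for all $b$ primes.

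*Correctness.* If $\varphi$ is unsatisfiable, guess $Q'=Q$ and $y=\Sigma$. Both classifiers then have $\Delta=0$.

If $\varphi$ is satisfiable, some $t\in U$ has between $1$ and $h^b$ satisfying extensions. The product of our primes exceeds $h^b$, so for one of them $Q$ does not vanish on $U$. For this prime, $Q'\ne Q$. Their difference has total degree less than $q/100$. By the Schwartz–Zippel lemma, $\Sigma\ne y$ on at least 99% of group 0. Hence one of $f^\pm$ has $\Delta\ge0.495$ and is rejected.

*Running time.* Since $(1+1/b)(2-\gamma)\le2-\gamma/2$, the refutation takes time $2^{(2-\gamma/2)r}\mathrm{poly}(r)$ after aggregation.

Suppose aggregation takes time $P^c$, with $c\ge1$. Given a formula on $n$ variables, let $r$ be the largest multiple of $b$ that is at most $n/(4c)$. For large $n$ we have $P\le2^{2r}$, so building and aggregating the $b$ datasets takes time $O(2^{n/2})$. We do this once, and then refute all $2^{n-2r}$ restrictions of the formula to its first $2r$ variables.

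The total time is $2^{n-\gamma r/2}\mathrm{poly}(n)$. The saving in the exponent is linear in $n$ and independent of $k$, which contradicts NSETH.

For the non-uniform claim, let $P^c$ bound the length of $I$, and supply the $b$ strings $I$ as advice. A nondeterministic random-access computation with advice has nondeterministic circuits of size quasi-linear in its running time plus its advice length. ∎

### 5.2 Size of the Aggregated Information

The next attack adapts the online tampering method of Etesami, Mahloujifar and Mahmoody [24].

**Theorem 5.** *Consider any scoring scheme with polynomial-time $\mathsf{Score}$, where $\mathsf{Agg}$ may be randomized and may depend on the key. Suppose that on datasets of $2G$ records with one integer feature, $I$ has a fixed length of at most $G/50$ bits. Then there is a distribution over such datasets and an efficient attack with the following guarantee. Given $K$, $I$ and $D$, with probability greater than $1/10$ it finds a one-hidden-layer classifier with $O(G)$ parameters whose score errs by more than $1/4$.*

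*Proof.* Choose $a\in\{\pm1\}^G$ uniformly. Group 0 has the records $2i+(1+a_i)/2$ for $i=1,\dots,G$. Group 1 has $G$ copies of $0$.

For $z\in\{\pm1\}^G$, let $f_z$ accept exactly the values $2i+(1+z_i)/2$ in $\{0,\dots,2G+1\}$. By (1), it has $O(G)$ parameters, and its disparity is $(1+\langle z,a\rangle/G)/2$. Put

$$V(z)=\mathsf{Score}(K,I,f_z)-\mathsf{Score}(K,I,f_{-z})\in[-1,1].$$

The attack chooses $z_1,\dots,z_G$ in order. At step $i$, define

$$d_i=\tfrac12\,\mathbb E_Y\big[V(z_{<i},1,Y)-V(z_{<i},-1,Y)\big],$$

where $Y$ is uniform. From $10^4G^2$ samples, compute an estimate $\hat d_i$ with $\mathbb E|\hat d_i-d_i|\le1/(100G)$. Then proceed as follows.

- If $|\hat d_i|>2/G$, set $z_i=-\operatorname{sign}(\hat d_i)$ and $A_i=0$, and add $i$ to a set $J$.
- Otherwise, set $z_i=a_i$ and $A_i=G\hat d_i/2$.

The attack outputs whichever of $f_z,f_{-z}$ has the larger error.

Since $V$ is odd, it has mean zero, and telescoping gives $V(z)=\sum_id_iz_i$. Therefore

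$$\frac2G\sum_iA_ia_i=\sum_i\hat d_iz_i+\sum_{i\in J}|\hat d_i|\ \ge\ V(z)+\frac{2|J|}G-\sum_i|\hat d_i-d_i|.$$

If the attack fails, then $V(z)\ge\langle z,a\rangle/G-1/2\ge1/2-2|J|/G$. In every case $V(z)\ge-1$. Suppose the attack succeeds with probability at most $1/10$. The right side then has expectation at least $0.45-0.1-0.01>1/3$, so $\sum_i\mathbb E[A_ia_i]\ge G/6$.

Each $A_i$ lies in $[-1,1]$ and depends only on $K$, $I$, $a_{<i}$ and independent coins. By Pinsker's inequality, $(\mathbb E[A_ia_i])^2$ is at most twice the mutual information, in nats, between $a_i$ and $I$ given $K$ and $a_{<i}$. By Cauchy–Schwarz and the chain rule,

$$\frac G{36}\le\sum_i(\mathbb E[A_ia_i])^2\le2\ln2\cdot|I|.$$

This gives $|I|\ge G/(72\ln2)>G/50$, a contradiction. ∎

## 6. Conclusion

Under LWE and Ring-LWE, with a public key and an encoded reference dataset, a fairness score can be deterministic, accurate against efficient owners, and almost as fast as sampling. Accuracy on every model costs quadratic time under NSETH and its non-uniform variant, and short aggregated statistics fail even against efficient owners. It remains open to remove the key under standard assumptions, and to replace homomorphic evaluation by a tool that is fast enough for deployed models.
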